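\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathbf\Theta}
\newcommand{\TT}{\tilde{\mathbf T}}
\newcommand{\I}{\mathbf I}
\newcommand{\PP}{\mathbf P}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\HH}{\mathcal H}

\title{Linear-in-Time Uniform Stability of\\ Simple Hypergraph Kernel Convolution at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform stability measures how much a trained model changes when one labeled vertex is exchanged for another. The bound of Li et al.\ for the Simple Hypergraph Kernel Convolution (SHKC) is exponential in the number $T$ of gradient steps, at a rate that can itself be exponential in the number of diffusion steps. We remove the second exponential in general, and we show that the bilinear parametrization does not cause the first unless the weights degenerate. With a linear activation and a convex loss, gradient descent with step size $\eta$ on $m$ labeled vertices has stability $O(\eta T/m)$ for every $T$ and every width. This is the rate of convex learning, although the objective is non-convex and both layers are trained. Smooth activations and non-convex losses cost an exponential factor governed by their curvature. Examples show that the bounds are tight up to constants in the prefactor and the exponent, that non-degeneracy is necessary, and that for ReLU no unconditional bound can vanish with $m$. The proof combines conservation laws of the training dynamics with a regularity lemma in logarithmic time.
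\end{abstract}

\section{Introduction}
Hypergraphs describe data in which several objects interact at once, such as the papers of one author. Convolutions on hypergraphs first spread vertex attributes along hyperedges and then mix the channels with learned weights. SHKC, proposed by Li et al.~\cite{li}, carries out the first phase by $L$ steps of a discounted Markov diffusion. Their main theorem states that $T$ steps of gradient descent have transductive uniform stability
\begin{equation}\label{eq:old}
\frac{2\eta L_{\mathcal M}G_{\mathcal M}}{m}\sum_{t=1}^T(1+\eta S_{\mathcal M})^{t-1}.
\end{equation}
In the notation of Section~\ref{sec:pre}, and with $\bar R=C_x\big(1-\beta+\frac\beta L\sum_{l=1}^L(\alpha d_T)^l\big)$, the constants are
\[
L_{\mathcal M}G_{\mathcal M}=\bar R^2\max\{1,C_\Theta\}(1+C_\Theta),\qquad
S_{\mathcal M}=\bar R+\bar R^2\big(\max\{1,C_\Theta\}^2+C_\Theta\big).
\]
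This bound is informative only for $\eta T=O(\log m)$. When $\alpha d_T>1$ it also deteriorates rapidly with $L$, although long diffusion is the purpose of the model.

Our contributions are the following.
(i) We replace $\bar R$ by radii that stay bounded in $L$, and that make the growth rate independent of the degrees when a constant fraction of the vertices is labeled (Theorem~\ref{th:general}).
(ii) Our main result (Theorem~\ref{th:main}) shows that, for non-degenerate weights, stability is at most a constant times $(\eta T/m)\,e^{O(\Gamma\eta T)}$. Here $\Gamma$ is proportional to the curvature of the activation plus the concavity of the loss. For the learnable kernel of \cite{li} trained with cross-entropy, $\Gamma=0$, and the bound is informative for all $\eta T=o(m)$.
(iii) We prove matching lower bounds for both theorems (Theorem~\ref{th:lower}).
(iv) We show that \eqref{eq:old} fails for ReLU after two steps, so some hypothesis on the activation is needed.

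\section{Related Works}
\subsection{Stability on Graphs and Hypergraphs}
Transductive uniform stability is due to El-Yaniv and Pechyony~\cite{ep}. Verma and Zhang~\cite{vz} and Cong et al.~\cite{cong} bound the stability of graph convolutions, and \eqref{eq:old} follows the scheme of \cite{cong}. At a constant step size these bounds are exponential in $T$. Tang and Liu~\cite{tl} bound the generalization gap for step sizes of order $1/t$ in terms of the $\infty$-norm of the graph filter. Recent work gives sharp conversions from stability to generalization for independent samples~\cite{nn}, and transductive bounds that do not use stability~\cite{yang}. Our subject is the stability coefficient itself.

\subsection{Stability of Non-Convex Gradient Descent}
Hardt et al.~\cite{hrs} obtain the rate $\eta T/m$ for smooth convex losses. The closest work to ours is that of Richards and Rabbat~\cite{rr}, who show that stability is controlled by the negative curvature accumulated along the trajectory, given a large enough sample. We use this principle. For networks, they and later authors~\cite{rk,ljy,wang} make the curvature small by making the network wide. For example, the two-layer result of \cite{ljy} fixes the output layer and needs width at least of order $(\eta T)^2$. Other results assume interpolation~\cite{tt} or gradient dominance~\cite{cp}. In our setting the negative curvature can be of order one at every width. We prove that its integral grows more slowly than any fixed multiple of $\log T$. Convexity in other coordinates does not suffice for this, since mirror descent on smooth convex losses can be exponentially sensitive to its initialization~\cite{md}.

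\subsection{Tools from Training Dynamics}
The balance law for two-layer networks appears in \cite{dhl} and is used to prove convergence in \cite{min,zp}. Time-weighted energy estimates are classical for convex gradient flows~\cite{brezis}. The cubic potential behind Theorem~\ref{th:main}(b) is a form of the time-warped mirror structure of \cite{azulay}. Lemma~\ref{lm:reg} uses the energy increment argument of Szemer\'edi's regularity lemma, in the Hilbert space style of \cite{ls}. To our knowledge, its use to bound the length of a training trajectory is new.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notations.} The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or linear map. A parameter is a pair $U=(\Th,\omega)\in\R^{d\times M}\times\R^M$, regarded as a vector with $\|U\|^2=\|\Th\|_F^2+\|\omega\|^2$. Its $j$-th \emph{channel} is $(\theta_j,\omega_j)$, where $\theta_j$ is the $j$-th column of $\Th$.

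\subsection{The Model}
The hypergraph has $N$ vertices. Each hyperedge has at most $E$ vertices, and each vertex lies in at most $D$ hyperedges. As in \cite{li}, the vertex weights $\mathbf Q$ and the diagonal hyperedge weights $\mathbf W$ have entries in $[0,1]$, the diagonal matrix $\mathbf D_{\mathcal E}$ holds the column sums of $\mathbf Q$, and $0\le\rho\le\rho_{\max}$. Let
\[
\tilde{\mathbf A}=\mathbf Q\mathbf W\rho(\mathbf D_{\mathcal E})\mathbf Q^\top+\I,\qquad
\TT=\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2},
\]
where the diagonal matrix $\tilde{\mathbf D}$ holds the row sums of $\tilde{\mathbf A}$. These lie in $[1,d_T^2]$, where $d_T=\sqrt{1+\rho_{\max}ED}$. Fix $\alpha\in(0,1]$, $\beta\in[0,1]$ and an attribute matrix $\mathbf X$ with rows $\x_i^\top$. Let $\z_i^\top$ be the $i$-th row of
\[
\Big(\frac\beta L\sum_{l=1}^L\alpha^l\TT^l+(1-\beta)\I\Big)\mathbf X .
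\]
SHKC predicts the sigmoid of the logit $s_i(U)=\sum_j\omega_j\psi(\theta_j^\top\z_i)$ and incurs the loss $\ell_i(s_i)$. Unless ReLU is named, $\psi$ and $\ell_i$ are $C^2$ and satisfy
\[
\psi(0)=0,\quad|\psi'|\le1,\quad|\psi''|\le\nu,\qquad|\ell_i'|\le1,\quad-\chi\le\ell_i''\le1,
\]
where $\nu\ge0$ and $\chi\in[0,1]$. Cross-entropy has $\chi=0$. The feature map of the Discounted Markov Diffusion Learnable Kernel of \cite{li} is the case $\psi(y)=y$, with $\nu=0$.

\subsection{Training and Stability}
For a set $S$ of $m<N$ vertices put $F_S=\frac1m\sum_{i\in S}\ell_i(s_i)$. Training runs $U_{t+1}=U_t-\eta\nabla F_S(U_t)$. Let $U'_t$ be the run from the same initialization on $S'=(S\setminus\{u\})\cup\{v\}$, where $u\in S$ and $v\notin S$. We bound
\[
\mu_T=\max_{1\le i\le N}|s_i(U_T)-s_i(U_T')|,
\]
which also bounds the change of every prediction and every loss. Uniform stability is the maximum over all such pairs $S,S'$. The assumptions of \cite{li}, imposed on both runs for $t\le T$, are
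\[
\text{(i) }\|\x_i\|\le C_x,\qquad\text{(ii) }\|\Th_t\|\le C_\Theta,\qquad\text{(iii) }\|\omega_t\|\le1 .
\]
Put $B=\sqrt{1+C_\Theta^2}$, and let $C_h\le B$ bound the norm of every channel in both runs. The choice $C_h=B$ is always valid.

\section{Two Phases of the Stability Analysis}
\subsection{Phase I: The Effect of the Topology}
For $1\le k\le N$ define
\[
R_k=C_x\Big(1-\beta+\frac\beta L\sum_{l=1}^L\alpha^l\cdot\min\big\{d_T,\sqrt{N/k}\big\}\Big).
\]
\begin{proposition}[Diffusion radii]\label{pr:R}
Under (i), every set $J$ of $k$ vertices satisfies $\frac1k\sum_{i\in J}\|\z_i\|^2\le R_k^2$.
\end{proposition}
The proof, in Appendix~\ref{app:props}, uses only standard facts about normalized adjacency matrices. Note that $R_m\le R_1\le\min\{\bar R,C_xd_T\}$ and $R_m\le C_x\sqrt{N/m}$ for every $L$.

\subsection{Phase II: The Effect of Training the Channels}
Put $S_*=R_m+(B^2+\nu C_h)R_m^2$.
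\begin{theorem}[Stability under (i)--(iii)]\label{th:general}
Under (i)--(iii),
\[
\mu_T\le\frac{2\eta B^2R_1^2}{m}\sum_{t=1}^T(1+\eta\lambda_*)^{t-1}.
\]
One may take $\lambda_*=S_*$ for every $\eta$, and $\lambda_*=R_m+(\chi B^2+\nu C_h)R_m^2$ if $\eta S_*\le1$. The same holds for ReLU with $\nu=0$, provided that at each step the two runs have the same activation pattern on $S\cap S'$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. For $\nu=0$ we have $B^2R_1^2\le L_{\mathcal M}G_{\mathcal M}$ and $S_*\le S_{\mathcal M}$, so this improves \eqref{eq:old} term by term. The rate $\lambda_*$ still contains the term $R_m$, which comes from the product of $\Th$ and $\omega$. We remove it next.

\section{Stability of SHKC at the Convex Rate}
We add a non-degeneracy assumption on both runs, for some $\gamma>0$:
\[
\text{(iv) }\ \|\omega_t\|^2+\lambda_{\min}(\Th_t\Th_t^\top)\ge\gamma^2 .
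\]
It holds, for instance, if (iii) is strengthened to $\gamma\le\|\omega_t\|\le1$. Define
\[
\Gamma=(\chi+\nu C_h)R_m^2,\qquad p=6B^2/\gamma^2 .
\]
\begin{theorem}[Main result]\label{th:main}
Assume (i)--(iv) and $\eta S_*\le1$. There is a constant $K$, depending only on $C_\Theta$ and $\gamma$, such that
\begin{equation}\label{eq:main}
\mu_T\le K\,\frac{R_1^2\,\eta T}{m}\,\exp\big((p+2B^2)\,\Gamma\eta T\big).
\end{equation}
In particular, $\mu_T\le KR_1^2\eta T/m$ for a linear activation and a convex loss. Moreover:
\begin{enumerate}
\item[(a)] $K$ may be replaced by $11B^2(e\max\{1,R_m\eta T\})^p$.
\item[(b)] Let $\nu=\chi=0$, and let $\Th_0=0$ or $M=1$. If $\langle\omega_t,\omega_0/\|\omega_0\|\rangle\ge\gamma$ in both runs, one may take $K=8B^2e^{4B^2/\gamma^3}$.
\item[(c)] For the logit of vertex $i$, the factor $R_1^2$ may be replaced by $\frac12\|\z_i\|(\|\z_u\|+\|\z_v\|)$.
\end{enumerate}
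\end{theorem}

The proof is in Appendix~\ref{app:upper} and rests on four lemmas stated in Appendix~\ref{app:lemmas}. We describe the idea for $\Gamma=0$. The loss is then a convex function of $\w=\Th\omega$, with gradient $\g$, and the two runs separate at rate at most about $\|\g\|$. Convexity bounds $\int_{\tau_0}^{\tau_1}\|\g\|$ by a large multiple of $\log(\tau_1/\tau_0)$, which gives (a). A linear bound needs a multiple smaller than one. For every fixed low-rank projection $\PP$, the quantity $\langle\g,\w-\PP\w\rangle$ is essentially the derivative of a bounded function. We choose $\PP$, of rank independent of $d$, $M$ and $T$, so that $\PP\w$ is usually close to an average of \emph{later} iterates. By convexity this derivative then dominates the excess loss, up to a small error.

Assumption (iv) and the size of $\Gamma$ can both be controlled from the initialization.
\begin{proposition}[Conditions on the initialization]\label{pr:init}
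Assume (i)--(iii), and assume $\eta S_*\le1$ with $S_*$ computed from $C_h=B$.
\begin{enumerate}
\item[(a)] Let $\mathbf C_0=\Th_0^\top\Th_0-\omega_0\omega_0^\top$. Let $\gamma_0$ be $-\lambda_{\min}(\mathbf C_0)$; if $M\ge d$, it may instead be the $d$-th largest eigenvalue of $\mathbf C_0$. Then (iv) holds with $\gamma^2=\gamma_0-2B^2\eta R_m-4B^2\Gamma\eta T$ whenever this number is positive.
\item[(b)] Assume also (iv) and $\chi=0$, and let $c_0$ be the largest initial channel norm. For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,C_\Theta,\gamma)$ such that, if $C\nu c_0R_m^2\eta T\max\{1,R_m\eta T\}^\epsilon\le1$, then $C_h$ can be chosen with $\Gamma\eta T\le1$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:props}. We draw three conclusions.

(i) The matrix $\mathbf C_0$ has a negative eigenvalue whenever $\|\omega_0\|>\|\Th_0\|$. If $M>d$, it has one for almost every initialization, as one sees by testing it on $\ker\Th_0$. In these cases, when $\Gamma=0$, a small step size independent of $T$ secures (iv) for as long as (ii) and (iii) hold.

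(ii) For a smooth activation such as $\tanh$, cross-entropy, and $c_0=O(M^{-1/2})$, the rate $\eta T/m$ holds up to $\eta T$ of order $M^{1/(2+2\epsilon)}$, with both layers trained.

(iii) Let $S$ be uniformly random, and let the assumptions hold for every training set. Draw $u\in S$ and $v\notin S$ uniformly. Since $(S',v)$ has the law of $(S,u)$, the expected difference between test loss and training loss is $\mathbb E[\ell_v(s_v(U_T))-\ell_v(s_v(U_T'))]$. By Theorem~\ref{th:main}(c), Proposition~\ref{pr:R} and $R_N\le C_x$, its absolute value is at most $KC_x^2\eta T/m$ when $\Gamma=0$. The hypergraph does not enter this bound.

\section{Worst-Case Instances}
\begin{theorem}[Lower bounds]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $C_\Theta=\rho_{\max}=1$ and $E=2$. Fix any $\alpha,\beta,L,C_x,\nu,\chi,T$, any $D\ge1$, $m\ge3$, $N\ge2m$, and any $\eta\le1/(4R_m)$. Put
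\[
\Phi(y)=\frac{\eta R_1^2}{m}\sum_{t=1}^T(1+c\eta y)^{t-1}.
\]
\begin{enumerate}
\item[(a)] Some instance satisfies (i)--(iv) with $\gamma=1/2$ through a step $T'\le T$, and
\[
\mu_{T'}\ge c\min\big\{R_1,\ (\chi+\nu)^{-1},\ \Phi((\chi+\nu)R_m^2)\big\}.
\]
\item[(b)] Some instance with linear activation and linear loss satisfies (i)--(iii) through a step $T'\le T$, and $\mu_{T'}\ge c\min\{R_1,\Phi(R_m)\}$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(c)] For ReLU, cross-entropy, $\eta=1/8$, $C_x=C_\Theta=L=1$ and every $m\ge2$, some instance with $d_T=\sqrt2$ satisfies (i)--(iv) for two steps on every training set, and has $\mu_2\ge1/256$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}; throughout, $1/0=\infty$. Until the bounds saturate, (a) matches Theorem~\ref{th:main}, and (a) and (b) together match Theorem~\ref{th:general} for $\eta S_*\le1$. The match is up to constants in the prefactor and the exponent, with $C_h=B$. Part (b) also shows that (iv) cannot be dropped.

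Part (c) contradicts \eqref{eq:old}, which is $O(1/m)$ on these instances. The appendix of \cite{li} takes $\psi$ to be ReLU, but its smoothness estimate omits the change of $\psi'$ between the two runs. Theorem~\ref{th:general} covers the case in which there is no such change.

\section{Conclusion}
We have determined the worst-case order of the uniform stability of SHKC under gradient descent. Long diffusion does not cause exponential growth. Exponential growth in training time can come from curvature of the activation, from concavity of the loss, or from degenerate weights. Each of these can produce it alone, and without them the convex rate holds for all time.

One limitation is the size of $K$. For a general initialization our proof gives a tower-type function of $B$ and $1/\gamma$, so the explicit forms (a) and (b) of Theorem~\ref{th:main} are the ones to evaluate numerically. We do not know the best dependence on $\gamma$.

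\begin{thebibliography}{99}\small
\bibitem{li} F. Li, J. Zhang, X. Xiao, B. Zhang, D. Luo. A simple hypergraph kernel convolution based on discounted Markov diffusion process. arXiv:2210.16884, 2022.
\bibitem{ep} R. El-Yaniv, D. Pechyony. Stable transductive learning. COLT, 2006.
\bibitem{vz} S. Verma, Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. KDD, 2019.
\bibitem{cong} W. Cong, M. Ramezani, M. Mahdavi. On provable benefits of depth in training graph convolutional networks. NeurIPS, 2021.
\bibitem{tl} H. Tang, Y. Liu. Towards understanding the generalization of graph neural networks. ICML, 2023.
\bibitem{nn} T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{yang} Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.
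\bibitem{hrs} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
\bibitem{rr} D. Richards, M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.
\bibitem{rk} D. Richards, I. Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
\bibitem{ljy} Y. Lei, R. Jin, Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. NeurIPS, 2022.
\bibitem{wang} P. Wang, Y. Lei, D. Wang, Y. Ying, D.-X. Zhou. Generalization guarantees of gradient descent for multi-layer neural networks. arXiv:2305.16891, 2023.
\bibitem{tt} H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235, 2023.
\bibitem{cp} Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.
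\bibitem{md} S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
\bibitem{dhl} S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{min} H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
\bibitem{zp} S. Y. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{azulay} S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.
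\bibitem{ls} L. Lov\'asz, B. Szegedy. Szemer\'edi's lemma for the analyst. Geom. Funct. Anal. 17, 2007.
\end{thebibliography}

\appendix
\section{Main Lemmas}\label{app:lemmas}
Let $\Omega$ be the convex set of parameters with $\|\Th\|\le C_\Theta$, $\|\omega\|\le1$ and all channel norms at most $C_h$. Both runs lie in $\Omega$. Put $a=\psi'(0)$, $F=F_S$, and
\[
\w(U)=\Th\omega,\qquad \g(U)=\frac am\sum_{i\in S}\ell_i'(s_i(U))\,\z_i,\qquad \HH_\z U=(\z\omega^\top,\ \Th^\top\z).
\]
We write $\w_t,\g_t$ for the values at $U_t$, and $\g_t'$ for the analogue on $S'$. The expression $\HH_\z U$ is bilinear in $(\z,U)$, and $\|\HH_\z U\|^2=\|\z\|^2\|\omega\|^2+\|\Th^\top\z\|^2$. Hence
\begin{equation}\label{eq:H}
\|\HH_\z\|\le\|\z\|,\qquad \|\HH_\z U\|\le B\|\z\|\ \text{ on }\Omega,\qquad \|\HH_\z U_t\|\ge\gamma\|\z\|\ \text{ under (iv)}.
\end{equation}
We freely use $B\ge1$, $\gamma\le B$, $\|\w\|\le C_\Theta\le\min\{B,B^2/2\}$, and $\|\g\|\le\frac1m\sum_{i\in S}\|\z_i\|\le R_m$.

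\begin{lemma}[Derivatives]\label{lm:der}
On $\Omega$,
\begin{gather}
|s_i|\le C_\Theta\|\z_i\|,\qquad\|\nabla s_i\|\le B\|\z_i\|,\qquad\|\nabla^2s_i\|\le\|\z_i\|+\nu C_h\|\z_i\|^2,\label{eq:d1}\\
\|\nabla^2s_i-a\HH_{\z_i}\|\le2\nu C_h\|\z_i\|^2,\label{eq:d2}\\
\|\nabla^2F\|\le S_*,\qquad\|\nabla F(U)-\HH_{\g(U)}U\|\le2B\Gamma.\label{eq:d3}
\end{gather}
Moreover, for all $U,\hat U\in\Omega$,
\begin{equation}\label{eq:cvx}
F(U)-F(\hat U)\le\langle\g(U),\w(U)-\w(\hat U)\rangle+2B^2\Gamma .
\end{equation}
\end{lemma}

The second lemma compares the two runs. Its second inequality evaluates $\g$ only at the iterates, which is why no condition relating $m$ and $T$ is needed.
\begin{lemma}[One step]\label{lm:step}
Let $\Delta_t=U_t-U_t'$ and $Z=\|\z_u\|+\|\z_v\|$. In each case of Theorem~\ref{th:general},
\begin{equation}\label{eq:s1}
\|\Delta_{t+1}\|\le(1+\eta\lambda_*)\|\Delta_t\|+\eta BZ/m .
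\end{equation}
For smooth $\psi$ and $\eta S_*\le1$, also
\begin{equation}\label{eq:s2}
\|\Delta_{t+1}\|\le\Big(1+\frac\eta2\big(\|\g_t\|+\|\g_t'\|\big)+2\eta B^2\Gamma\Big)\|\Delta_t\|+2\eta BZ/m .
\end{equation}
\end{lemma}

The third lemma concerns an arbitrary bounded curve.
\begin{lemma}[Regularity]\label{lm:reg}
For each $\delta\in(0,1)$ there is an integer $k(\delta)$ with the following property. Let $\pi$ be an atomless probability measure on a compact interval $I$, and let $\w:I\to\R^d$ be measurable with $\|\w\|\le B$. Then there are a partition of $I$ into $k\le k(\delta)$ sets $I_c$ of positive measure, points $\sigma_c\in I$, and an orthogonal projection $\PP$ of rank at most $k$, such that the tails $I_c^+=\{\tau\in I_c:\tau\ge\sigma_c\}$ satisfy
\[
\pi(I_c^+)=\delta^2\pi(I_c),\qquad \sum_c\int_{I_c}\|\PP\w-\bar\w_c\|^2\,d\pi\le16\delta^2B^2 .
\]
Here $\bar\w_c$ is the $\pi$-mean of $\w$ over $I_c^+$.
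\end{lemma}

The last lemma is the core of the argument. We extend sequences to real times by $\g(\tau)=\g_{\lfloor\tau/\eta\rfloor}$, and likewise for other quantities.
\begin{lemma}[Sublogarithmic length]\label{lm:len}
Assume (i)--(iv) and $\eta S_*\le1$. For each $\epsilon\in(0,1)$ there is $K_\epsilon\ge0$, depending only on $\epsilon,B,\gamma$, such that for all $\tau_0\in[\eta,\eta T]$,
\[
\int_{\tau_0}^{\eta T}\|\g(\tau)\|\,d\tau\le\min\Big\{p+p\log\frac{\eta T}{\tau_0},\ K_\epsilon+\epsilon\log\frac{\eta T}{\tau_0}\Big\}+p\,\Gamma\eta T .
\]
\end{lemma}

\section{Deferred Proofs}
\subsection{Proof of Lemma~\ref{lm:der}}
Write $\z=\z_i$ and $y_j=\theta_j^\top\z$. Then $|y_j|\le C_h\|\z\|$, $\sum_jy_j^2\le C_\Theta^2\|\z\|^2$ and $|\psi(y_j)|\le|y_j|$. In channel $j$ the gradient of $s_i$ is $(\omega_j\psi'(y_j)\z,\ \psi(y_j))$. The Hessian is block diagonal with blocks
\[
\begin{pmatrix}\omega_j\psi''(y_j)\z\z^\top&\psi'(y_j)\z\\ \psi'(y_j)\z^\top&0\end{pmatrix}.
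\]
This gives \eqref{eq:d1}. The inequalities $|\psi'(y)-a|\le\nu|y|$ and $|\psi(y)-ay|\le\nu y^2/2$ give \eqref{eq:d2}, and also
\[
\|\nabla s_i-a\HH_\z U\|\le2B\nu C_h\|\z\|^2,\qquad|s_i-a\z^\top\w|\le\tfrac12B^2\nu C_h\|\z\|^2 .
\]
The chain rule and Proposition~\ref{pr:R} now give \eqref{eq:d3}. For \eqref{eq:cvx}, put $s=s_i(U)$ and $\hat s=s_i(\hat U)$. Then
\begin{align*}
\ell_i(s)-\ell_i(\hat s)&\le\ell_i'(s)(s-\hat s)+\tfrac\chi2(s-\hat s)^2\\
&\le a\ell_i'(s)\,\z^\top\big(\w(U)-\w(\hat U)\big)+(\nu C_h+2\chi)B^2\|\z\|^2 .
\end{align*}
Average over $i\in S$.\qed

\subsection{Proof of Lemma~\ref{lm:step}}
Drop the index $t$. Put $U^\xi=U'+\xi\Delta\in\Omega$ for $\xi\in[0,1]$, and
\[
q_i=\ell_i'(s_i(U)),\qquad q_i'=\ell_i'(s_i(U')),\qquad J_i=\int_0^1\nabla s_i(U^\xi)\,d\xi .
\]
Since $s_i(U)-s_i(U')=\langle J_i,\Delta\rangle$, we have $q_i-q_i'=c_i\langle J_i,\Delta\rangle$ for some $c_i\in[-\chi,1]$. Integration by parts gives
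\[
q_i\nabla s_i(U)-q_i'\nabla s_i(U')=c_iJ_iJ_i^\top\Delta+\int_0^1\big(\xi q_i+(1-\xi)q_i'\big)\nabla^2s_i(U^\xi)\Delta\,d\xi .
\]
Sum over $S\cap S'$, divide by $m$, and call the two resulting terms $\mathcal A\Delta$ and $\mathcal B\Delta$. The vertices $u$ and $v$ contribute at most $\eta BZ/m$ to the update, so
\[
\|\Delta_{t+1}\|\le\|\I-\eta\mathcal A\|\,\|\Delta\|+\eta\|\mathcal B\Delta\|+\eta BZ/m .
\]
The symmetric map $\mathcal A$ has spectrum in $[-\chi B^2R_m^2,\ B^2R_m^2]$. Thus $\|\I-\eta\mathcal A\|$ is always at most $1+\eta B^2R_m^2$, and it is at most $1+\eta\chi B^2R_m^2$ when $\eta S_*\le1$. By \eqref{eq:d1}, $\|\mathcal B\|\le R_m+\nu C_hR_m^2$. This proves \eqref{eq:s1} for smooth $\psi$.

For ReLU, let $b_{ij}\in\{0,1\}$ be the common activation pattern at this step. At both $U$ and $U'$, the value of $s_i$ and the gradient used in training agree with those of $\sum_jb_{ij}\omega_j\theta_j^\top\z_i$. This function satisfies \eqref{eq:d1} with $\nu=0$, so the same argument applies.

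For \eqref{eq:s2}, inequality \eqref{eq:d2} shows that $\mathcal B\Delta$ is within $2\nu C_hR_m^2\|\Delta\|$ of
\[
\tfrac12\HH_{\g+\g'}\Delta-\tfrac a{2m}\HH_{q_u\z_u+q_v'\z_v}(U-U').
\]
By the first bound in \eqref{eq:H}, the first term has norm at most $\frac12(\|\g\|+\|\g'\|)\|\Delta\|$. By the second bound in \eqref{eq:H}, applied to $U$ and $U'$ separately, the second term has norm at most $BZ/m$. Finally, $(\chi B^2+2\nu C_h)R_m^2\le2B^2\Gamma$.\qed

\subsection{Proof of Lemma~\ref{lm:reg}}
Rescale so that $B=1$, and treat partitions modulo null sets. For a finite partition $\mathcal P$, let $\w_{\mathcal P}$ be the conditional expectation of $\w$ given $\mathcal P$. Start with $\mathcal P=\{I\}$.

Suppose $\mathcal P$ has $k$ cells $I_c$. Let $\PP$ project onto the span of the values of $\w_{\mathcal P}$. Since $\pi$ is atomless, we can choose $\sigma_c$ with $\pi(I_c^+)=\delta^2\pi(I_c)$. Split the unit ball of the range of $\PP$ into at most $(3/\delta)^k$ Borel pieces of diameter at most $2\delta$. Refine $\mathcal P$ according to the piece containing $\PP\w(\tau)$, and according to whether $\tau$ lies in a tail. The refinement $\mathcal P'$ has at most $2k(3/\delta)^k$ cells.

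If $\|\w_{\mathcal P'}-\w_{\mathcal P}\|_{L^2(\pi)}>\delta^2$, replace $\mathcal P$ by $\mathcal P'$ and repeat. By orthogonality, each replacement raises $\|\w_{\mathcal P}\|_{L^2}^2\le1$ by more than $\delta^4$. The process therefore stops after at most $\delta^{-4}$ replacements, and the final $k$ is bounded in terms of $\delta$ alone.

At that point $\|\w_{\mathcal P'}-\w_{\mathcal P}\|_{L^2}\le\delta^2$. By construction $\|\PP\w-\PP\w_{\mathcal P'}\|\le2\delta$ almost everywhere. As $\PP\w_{\mathcal P}=\w_{\mathcal P}$, we get $\|\PP\w-\w_{\mathcal P}\|_{L^2}\le2\delta+\delta^2\le3\delta$. Each tail is a union of cells of $\mathcal P'$, so $\bar\w_c$ is also the mean of $\w_{\mathcal P'}$ over $I_c^+$. Jensen's inequality gives
\[
\delta^2\sum_c\int_{I_c}\|\bar\w_c-\w_{\mathcal P}\|^2d\pi\le\sum_c\int_{I_c^+}\|\w_{\mathcal P'}-\w_{\mathcal P}\|^2d\pi\le\delta^4 .
\]
The triangle inequality in $L^2(\pi)$ finishes the proof.\qed

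\subsection{Proof of Lemma~\ref{lm:len}}
Put $G_t=\|\nabla F(U_t)\|$, $r_t=F(U_t)-F(U_T)$ and $A=4B^4/\gamma^2$. Since $\Omega$ is convex and $\eta S_*\le1$, we have the descent inequality $r_t-r_{t+1}\ge\frac\eta2G_t^2$. By \eqref{eq:d1}, $r_0\le2C_\Theta R_m\le B^2R_m$. Hence
\begin{equation}\label{eq:desc}
\int_\tau^{\eta T}G^2\le2r(\tau),\qquad\sum_{t<T}\eta^2G_t^2\le2B^2\eta R_m\le2B^2 .
\end{equation}
These two bounds do not use (iv). From \eqref{eq:H} and \eqref{eq:d3},
\begin{equation}\label{eq:gG}
\gamma\|\g_t\|\le G_t+2B\Gamma .
\end{equation}

\paragraph{Step 1: decay of the loss.} Apply \eqref{eq:cvx} with $\hat U=U_T$, and then \eqref{eq:gG}:
\[
r_t\le B^2\|\g_t\|+2B^2\Gamma\le(B^2/\gamma)G_t+A\Gamma .
\]
Put $\tilde r_t=r_t-A\Gamma$, and suppose $\tilde r_t>0$ for some $t\ge1$. For every $j<t$ we then have $\tilde r_j\ge\tilde r_{j+1}>0$ and
\[
\tilde r_j-\tilde r_{j+1}\ge\tfrac\eta2G_j^2\ge\tfrac{2\eta}A\,\tilde r_j\tilde r_{j+1}.
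\]
Dividing by $\tilde r_j\tilde r_{j+1}$ and summing gives $\tilde r_t\le A/(2\eta t)$. Since $\eta\lfloor\tau/\eta\rfloor\ge\tau/2$ for $\tau\ge\eta$,
\begin{equation}\label{eq:rate}
r(\tau)\le A/\tau+A\Gamma\qquad(\eta\le\tau\le\eta T).
\end{equation}

\paragraph{Step 2: late times.} Suppose $\tau_*=\max\{\tau_0,1/\Gamma\}\le\eta T$. Then $\Gamma\eta T\ge1$ and $r(\tau_*)\le2A\Gamma$. By Cauchy--Schwarz and \eqref{eq:desc},
\[
\int_{\tau_*}^{\eta T}G\le2\sqrt{A\Gamma\eta T}\le2\sqrt A\,\Gamma\eta T .
\]
So \eqref{eq:gG} gives $\int_{\tau_*}^{\eta T}\|\g\|\le\gamma^{-1}(2\sqrt A+2B)\Gamma\eta T\le p\,\Gamma\eta T$.

\paragraph{Step 3: a weighted energy.} It remains to treat $I=[\tau_0,\tau_1]$, where $\tau_1=\min\{\eta T,1/\Gamma\}$ and we may assume $\tau_1>\tau_0$. On $I$ we have $\Gamma\tau\le1$, so $r(\tau)\le2A/\tau$ by \eqref{eq:rate}. Put
\[
\Lambda=\log(\tau_1/\tau_0),\qquad Y=\int_I\tau\|\g\|^2d\tau .
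\]
Cauchy--Schwarz gives $\int_I\|\g\|\le\sqrt{Y\Lambda}$. By Fubini's theorem and \eqref{eq:desc},
\[
\int_I\tau G^2=\tau_0\int_IG^2+\int_I\Big(\int_\tau^{\tau_1}G^2\Big)d\tau\le4A+2\int_Ir .
\]
Together with \eqref{eq:gG} and $\int_I\tau(2B\Gamma)^2d\tau\le2B^2\le A$, this yields
\begin{equation}\label{eq:Y}
Y\le\frac2{\gamma^2}\Big(5A+2\int_Ir\Big).
\end{equation}
Inserting $\int_Ir\le2A\Lambda$ gives $\sqrt{Y\Lambda}\le\gamma^{-1}\sqrt{8A}\,(1+\Lambda)\le p(1+\Lambda)$. This proves the first bound of the lemma.

\paragraph{Step 4: a conservation law.} Let $\PP$ be an orthogonal projection of rank at most $k$, where $k\ge1$. We claim that
\begin{equation}\label{eq:cons}
\int_I\langle\g,\w-\PP\w\rangle\,d\tau\le6kB^2 .
\end{equation}
Let $V(U)=\frac12\|\omega\|^2-\frac12\|\PP\Th\|_F^2$. On $\Omega$ its oscillation is at most $kB^2/2$, and $\nabla V=(-\PP\Th,\omega)$ has norm at most $\sqrt kB$. Also $\nabla^2V\preceq\I$, and
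\[
\langle\nabla V(U),\HH_\g U\rangle=\langle\g,\w-\PP\w\rangle .
\]
Expanding $V(U_{t+1})$ and using \eqref{eq:d3}, we obtain
\[
\eta\langle\g_t,\w_t-\PP\w_t\rangle\le V(U_t)-V(U_{t+1})+\tfrac12\eta^2G_t^2+2\sqrt kB^2\Gamma\eta .
\]
Sum this over all $t$ with $[\eta t,\eta(t+1)]\subseteq I$. By \eqref{eq:desc} and $\Gamma\tau_1\le1$, the sum is at most $kB^2/2+B^2+2\sqrt kB^2$. The rest of $I$ has length at most $2\eta$ and contributes at most $2\eta R_mB\le2B$. This proves \eqref{eq:cons}.

\paragraph{Step 5: comparison with later iterates.} Fix $\delta\in(0,1)$. Apply Lemma~\ref{lm:reg} to $\w(\tau)$ on $I$, with $d\pi=d\tau/(\Lambda\tau)$. Define $h=\|\PP\w-\bar\w_c\|$ on $I_c\setminus I_c^+$, and $h=B$ on the tails. Then $\int_Ih^2d\pi\le17\delta^2B^2$, so Cauchy--Schwarz gives
\[
\int_I\|\g\|h\,d\tau\le5\delta B\sqrt{Y\Lambda}.
\]
Let $\tau\in I_c\setminus I_c^+$. Every $\tau'\in I_c^+$ has $r(\tau')\le2A/\sigma_c$. Apply \eqref{eq:cvx} to $U(\tau)$ and $U(\tau')$, and average over $\tau'\in I_c^+$ with respect to $\pi$:
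\begin{align*}
r(\tau)&\le\langle\g,\w-\bar\w_c\rangle+2A/\sigma_c+2B^2\Gamma\\
&\le\langle\g,\w-\PP\w\rangle+\|\g\|h+2A/\sigma_c+2B^2\Gamma .
\end{align*}
On the tails, $\langle\g,\w-\PP\w\rangle+\|\g\|h\ge0$, and therefore
\[
r(\tau)\le\langle\g,\w-\PP\w\rangle+\|\g\|h+2A/\tau .
\]
Integrate these inequalities with respect to $d\tau$. The set $I_c\setminus I_c^+$ has Lebesgue measure at most $\sigma_c$, and the integral of $1/\tau$ over all tails is $\delta^2\Lambda$. With \eqref{eq:cons} we get
\[
\int_Ir\le6kB^2+5\delta B\sqrt{Y\Lambda}+2Ak+2B^2+2A\delta^2\Lambda .
\]
By \eqref{eq:Y}, $Y\le C(k+\delta^2\Lambda+\delta\sqrt{Y\Lambda})$ with $C=C(B,\gamma)$. Since $C\delta\sqrt{Y\Lambda}\le\frac12Y+\frac12C^2\delta^2\Lambda$, it follows that $Y\le C_1^2(k+\delta^2\Lambda)$ for some $C_1=C_1(B,\gamma)\ge1$. Hence
\[
\int_I\|\g\|\le C_1\big(\sqrt{k\Lambda}+\delta\Lambda\big)\le2C_1\delta\Lambda+C_1k(\delta)/\delta .
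\]
Take $\delta=\epsilon/(2C_1)$ and $K_\epsilon=C_1k(\delta)/\delta$, and add Step 2.\qed

\subsection{Proofs of Theorems~\ref{th:general} and~\ref{th:main}}\label{app:upper}
The logit $s_i$ is $B\|\z_i\|$-Lipschitz on $\Omega$, also for ReLU. Moreover $\Delta_0=0$, $\|\z_i\|\le R_1$ and $Z\le2R_1$. Iterating \eqref{eq:s1} proves Theorem~\ref{th:general}.

Iterating \eqref{eq:s2} gives
\begin{equation}\label{eq:unroll}
|s_i(U_T)-s_i(U_T')|\le\frac{2\eta B^2\|\z_i\|Z}{m}\,e^{2B^2\Gamma\eta T}\sum_{t=1}^T\exp\Big(\frac12\int_{\eta t}^{\eta T}\big(\|\g\|+\|\g'\|\big)\Big).
\end{equation}
Apply Lemma~\ref{lm:len} with $\epsilon=1/2$ to both runs. The sum is at most
\[
e^{K_{1/2}+p\Gamma\eta T}\sum_{t=1}^T\sqrt{T/t}\le2Te^{K_{1/2}+p\Gamma\eta T}.
\]
This proves \eqref{eq:main} and (c), with $K=8B^2e^{K_{1/2}}$.

For (a), the times $\tau\le1/R_m$ contribute at most $1$ to $\int\|\g\|$, and $1/R_m\ge\eta$. The first bound of Lemma~\ref{lm:len} therefore gives
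\[
\int_0^{\eta T}\|\g\|\le1+p+p\log\max\{1,R_m\eta T\}+p\Gamma\eta T .
\]
Insert this in \eqref{eq:unroll} and use $4e\le11$.

For (b), put $\e=\omega_0/\|\omega_0\|$. Here $\nabla F=\HH_\g U$, so by induction $\Th_t=\vartheta_t\e^\top$ and $\omega_t=y_t\e$, with $\gamma\le y_t\le1$. In the coordinates $(\vartheta,y)$ the gradient is $(y\g,\vartheta^\top\g)$. Let $V=y^3/3-\langle\vartheta,\w_T\rangle$. By \eqref{eq:cvx},
\[
\langle\nabla V,\nabla F\rangle=y_t\langle\g_t,\w_t-\w_T\rangle\ge\gamma r_t .
\]
As $\partial_y^2V\le2$ for $y\le1$, we get $V_{t+1}\le V_t-\eta\gamma r_t+\eta^2G_t^2$. The oscillation of $V$ along the run is at most $2B^2$. So \eqref{eq:desc} gives $\int_0^{\eta T}r\le4B^2/\gamma$. By \eqref{eq:gG}, Fubini's theorem and \eqref{eq:desc},
\[
\int_0^{\eta T}\tau\|\g\|^2d\tau\le\frac2{\gamma^2}\int_0^{\eta T}r\le\frac{8B^2}{\gamma^3}.
\]
Since $\|\g\|\le\frac1{2\tau}+\frac\tau2\|\g\|^2$, we may take $K_{1/2}=4B^2/\gamma^3$.\qed

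\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
All instances have width $M=1$.

\paragraph{The hypergraph for (a) and (b).} Use unit weights and $\rho\equiv1$. In a star with $n\ge2$ vertices, the row sums of $\tilde{\mathbf A}$ are $2n-1$ at the hub and $3$ at the leaves. From any vertex, the walk $\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$ is at a leaf after one step with probability at least $1/3$. Since $\TT^l=\tilde{\mathbf D}^{1/2}(\tilde{\mathbf D}^{-1}\tilde{\mathbf A})^l\tilde{\mathbf D}^{-1/2}$,
\[
(\TT^l\mathbf 1)_{\rm hub}\ge\frac{\sqrt{2n-1}}{3\sqrt3}\qquad(l\ge1).
\]
This also holds for $n=1$. Let $n_k=\min\{D+1,\lfloor N/(2k)\rfloor\}$ for $k\in\{1,m\}$, so that $2n_k-1\ge\min\{d_T^2,N/(4k)\}$. By giving all vertices of a star of size $n_k$ the same attribute of norm at most $C_x$, we can make $\z_{\rm hub}$ any vector of norm at most $R_k/12$.

Take one star of size $n_1$, with hub $u$, and $m$ disjoint further stars of size $n_m$, whose hubs form $S'$. Leave the other vertices isolated, with zero attributes. Choose $v\in S'$ and set $\z_v=0$. Put $\zeta=R_1/12$ and $\xi=R_m/12\le\zeta$. While (ii) and (iii) hold, one step moves each of $\theta$ and $\omega$ by at most $\eta R_m\le1/4$.

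\paragraph{Part (a).} Let $d=1$, $n=\lfloor(m-1)/2\rfloor$ and $\z_u=\zeta$. In $S\cap S'$ give $n$ hubs the value $\xi$, another $n$ the value $-\xi$, and any remaining hub the value $0$. Put $\kappa=\max\{\nu,\chi\}$. Choose $\varphi\in C^2$ with $0\le\varphi'\le1$, $0\le\varphi''\le\kappa$, and $\varphi(y)=y/2+\kappa y^2/2$ for $\kappa|y|\le1/4$.

If $\nu\ge\chi$, take $\psi=\varphi$, $\ell_i(s)=-s$ and $j=1$. Otherwise take $\psi(y)=y$, $\ell_i=-\varphi$ and $j=2$. Start at $(\theta,\omega)=(0,1/2)$. This point is stationary for $S'$, so all logits of that run are zero.

Let $\theta_*=\min\{1/4,1/(4\kappa\zeta)\}$. For $|\theta|<\theta_*$ and $|\omega|\le1$,
\[
-F_S=\frac\zeta{2m}\,\omega\theta+\frac h2\,\omega^j\theta^2,\qquad h=\frac{\kappa(2n\xi^2+\zeta^2)}m\ge\frac{\kappa\xi^2}2 .
\]
So whenever $0\le\theta_t<\theta_*$ and $1/2\le\omega_t\le1/2+\theta_t$,
\[
\theta_{t+1}\ge\Big(1+\frac{\eta h}4\Big)\theta_t+\frac{\eta\zeta}{4m},\qquad
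0\le\omega_{t+1}-\omega_t\le\frac{\theta_t}{\omega_t}(\theta_{t+1}-\theta_t)\le\theta_{t+1}-\theta_t .
\]
Let $T'$ be the smaller of $T$ and the first step with $\theta_t\ge\theta_*$. By induction, $0\le\theta_t\le1/2$ and $1/2\le\omega_t\le1/2+\theta_t\le1$ for $t\le T'$. Thus (i)--(iv) hold, and
\[
\theta_{T'}\ge\min\Big\{\theta_*,\ \frac{\eta\zeta}{4m}\sum_{t=1}^T(1+\eta h/4)^{t-1}\Big\}.
\]
Since $\psi(y)\ge y/2$ for $y\ge0$, the logit at $u$ is at least $\zeta\theta_{T'}/4$. This proves (a).

\paragraph{Part (b).} Let $d=2$, $\psi(y)=y$ and $\ell_i(s)=-s$. Take $\z_u=\zeta\e_2$ and $\z_i=\xi\e_1$ on $S\cap S'$. Put $\xi'=(m-1)\xi/m$. Start at $\theta=(\theta^{(1)},\theta^{(2)})=(-1/8,1/8)$ and $\omega=1/8$.

In the run on $S'$, the coordinate $\theta^{(2)}$ stays equal to $1/8$, while $\omega$ and $-\theta^{(1)}$ both equal $b_t=(1-\eta\xi')^t/8$. In the run on $S$, put $x_t=\theta^{(1)}_t+b_t$ and $y_t=\omega_t-b_t$. Then $x_0=y_0=0$ and
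\[
x_{t+1}=x_t+\eta\xi'y_t,\qquad y_{t+1}=y_t+\eta\xi'x_t+\frac{\eta\zeta}m\theta^{(2)}_t,\qquad\theta^{(2)}_{t+1}=\theta^{(2)}_t+\frac{\eta\zeta}m\omega_t .
\]
As $\eta\xi'\le1$, induction gives $0\le x_t\le y_t$ and $\theta^{(2)}_t\ge1/8$. Adding the first two recursions, we get
\[
y_t\ge\frac{x_t+y_t}2\ge\frac{\eta\zeta}{16m}\sum_{k=1}^t(1+\eta\xi')^{k-1}.
\]
Let $T'$ be the smaller of $T$ and the first step with $y_t\ge1/8$. For $t<T'$ we have $\omega_t\le1/4$, so the increment of $\theta^{(2)}$ is at most twice that of $y$. Hence $\theta^{(2)}_t\le3/8$ and $|\theta^{(1)}_t|\le1/8$ for $t<T'$. One further step preserves (ii) and (iii). The logits at $u$ differ by $\zeta(\theta^{(2)}_{T'}\omega_{T'}-b_{T'}/8)\ge\zeta y_{T'}/8$, which proves (b).

\paragraph{Part (c).} Put each vertex in its own hyperedge, with unit weights and $\rho\equiv1$, and take $\alpha=1$. Then $\TT=\I$ and $\z_i=\x_i$. Let $\x_u=(1/2,1/2)$, let $\x_i=(1,0)$ for $i\ne u$, and let $\ell_i(s)=\log(1+e^{-s})$. Start at $\theta=(-\eta/(32m),\,1/2)$ and $\omega=1/2$. On any training set, each of the first two steps moves $\theta$ and $\omega$ by at most $1/8$. So (i)--(iv) hold with $\gamma=1/4$, all logits lie in $[-1,1]$, and $-\ell_i'\ge1/4$ at these logits.

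On $S'$ every training vertex is inactive, so the parameters never move and $s_v=0$. On $S$ the weight $\omega$ does not decrease. In the first step only $u$ is active, and it raises $\theta^{(1)}$ by at least $\eta/(16m)$. This makes $\theta^{(1)}$ positive. In the second step every training vertex is active, and $\theta^{(1)}$ grows by at least $\eta/16$. Then $s_v\ge\eta/32=1/256$.\qed

\subsection{Proofs of Propositions~\ref{pr:R} and~\ref{pr:init}}\label{app:props}
\paragraph{Proposition~\ref{pr:R}.} The matrix $\TT$ is entrywise nonnegative and fixes the vector $\tilde{\mathbf D}^{1/2}\mathbf 1$, whose entries lie in $[1,d_T]$. Hence $\TT^l\mathbf 1\le d_T\mathbf 1$ entrywise. It is also symmetric and similar to a stochastic matrix, so $\|\TT^l\mathbf 1\|\le\sqrt N$. The root mean square of $\TT^l\mathbf 1$ over $J$ is therefore at most $\min\{d_T,\sqrt{N/k}\}$. Now apply Minkowski's inequality to
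\[
\|\z_i\|\le C_x\Big(1-\beta+\frac\beta L\sum_{l=1}^L\alpha^l(\TT^l\mathbf 1)_i\Big).\tag*{\qed}
\]

\paragraph{Proposition~\ref{pr:init}(a).} Let $\mathbf C(U)=\Th^\top\Th-\omega\omega^\top$ and $\mathbf C_t=\mathbf C(U_t)$. The derivative of $\mathbf C$ vanishes in the direction $\HH_\g U$. On $\Omega$, its derivative in any unit direction has operator norm at most $2B$. By \eqref{eq:d3}, $\|\mathbf C_{t+1}-\mathbf C_t\|\le4B^2\Gamma\eta+\eta^2G_t^2$. So \eqref{eq:desc} gives
\[
\|\mathbf C_t-\mathbf C_0\|\le4B^2\Gamma\eta T+2B^2\eta R_m .
\]
We have $-\omega_t\omega_t^\top\preceq\mathbf C_t\preceq\Th_t^\top\Th_t$. Thus $\|\omega_t\|^2\ge-\lambda_{\min}(\mathbf C_t)$. If $M\ge d$, then $\lambda_{\min}(\Th_t\Th_t^\top)$ is at least the $d$-th largest eigenvalue of $\mathbf C_t$. Weyl's inequality finishes the proof.\qed

\paragraph{Proposition~\ref{pr:init}(b).} Take $C=2e^{K_\epsilon+p+2}$ and $c_*=\frac C2c_0\max\{1,R_m\eta T\}^\epsilon\ge c_0$. We show by induction that all channel norms of either run are at most $c_*$, which proves the claim.

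Suppose this holds before step $t$. The gradient in a channel has norm at most $R_m$ times the channel norm, and $\eta R_m\le1$. So up to step $t$ we may use $C_h=\min\{B,2c_*\}$, for which $\Gamma\eta T\le1$. By the gradient formula in the proof of Lemma~\ref{lm:der}, step $k<t$ multiplies each channel norm by at most $1+\eta\|\g_k\|+\eta\Gamma$. Lemma~\ref{lm:len}, applied with horizon $t$ to the times after $1/R_m$, gives
\[
\int_0^{\eta t}\|\g\|+\Gamma\eta t\le1+K_\epsilon+\epsilon\log\max\{1,R_m\eta T\}+p+1 .
\]
Hence every channel norm at step $t$ is at most $c_*$.\qed

\end{document}
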